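# THE EXACT ORDER OF THE LE CAM DISTANCE BETWEEN LOW-CONTRAST PICTURES AND GAUSSIAN EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

An unknown set in $[0,1]^N$, $N\ge2$, is observed either through $n$ noisy binary labels at uniform random points or through $n$ points whose density is higher on the set than off it. The contrast $a_n$ is known, $a_n\to0$ and $na_n^2\to\infty$. For five classes of sets, the Le Cam distance from each model to its white noise counterpart is found up to constant factors, and no Gaussian shift experiment is closer in order. For Dudley's classes of any smoothness $\gamma\ge1$, and for the class of all convex sets, the distance tends to zero if and only if $a_n=o(n^{-(N-1)/(2N)})$. For $\gamma$-smooth boundary fragments, uniformly nonsingular $\gamma$-smooth closed boundaries ($\gamma>1$), and convex sets with volume bounded below ($\gamma=2$), the condition is $a_n=o(n^{-N(N-1)/(2(\gamma+N^2-1))})$. On these three classes it is also necessary and sufficient for the two models to be asymptotically equivalent to each other.

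*Key words and phrases.* Asymptotic equivalence, binary pictures, boundary estimation, convex sets, Radon transform.

**1. Introduction.** Mammen and Tsybakov (1995) studied the recovery of a set with a $\gamma$-smoothly parametrised boundary in two models, an edge model and a density model, allowing the contrast $a_n$ to tend to zero. They obtained the minimax rate $(na_n^2)^{-\gamma/(\gamma+N-1)}$. This rate is the same in both models, it depends only on $na_n^2$, and it agrees with the rate for the boundary fragments of Korostelev and Tsybakov (1993). These coincidences suggest that at low contrast there is only one experiment, the observation of the set in white noise. White noise is also a common idealisation in the theory of edge recovery [see, e.g., Candès and Donoho (2002)]. We determine when this idealisation is valid for all bounded decision problems at once.

Asymptotic equivalence to white noise was proved for smooth regression functions and densities by Brown and Low (1996) and Nussbaum (1996). It was extended by Grama and Nussbaum (1998), Brown, Carter, Low and Zhang (2004) and Reiß (2008). Lower bounds were given by Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). This theory requires smoothness about $N/2$ in dimension $N$, which indicators of regions do not have when $N\ge2$. Meister and Reiß (2013) treat a boundary model with one-sided errors, where the limit is Poisson.

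We assume throughout that $N\ge2$, that $a_n$ is known, and that $a_n\to0$ and $na_n^2\to\infty$. For the classes of Section 2 we find the exact order of the Le Cam distance. For example, on planar $C^2$ boundary fragments the models are asymptotically Gaussian if and only if $a_n=o(n^{-1/5})$. On the planar Dudley class of the same smoothness, which has the same minimax rate, the condition is $a_n=o(n^{-1/4})$, and additional smoothness does not relax it.

The lower bound rests on the following observation. The likelihood, as a function of the position and slope of a piece of edge, contains a Radon transform of the data. Back-projection of this transform reveals individual sample points, and a Gaussian experiment has no such points. We turn this difference into a bounded decision problem. The closest related results that we know concern strong approximation of set-indexed empirical processes, where the exponent $1/(2N)$ appears in the lower bound of Beck (1985) and the upper bounds of Massart (1989). An obstruction to coupling does not by itself bound the Le Cam distance from below.

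The upper bound combines the dyadic quantile construction of Brown, Carter, Low and Zhang (2004) and the sample splitting of Nussbaum (1996) with thin cells that follow an estimated boundary.

**2. Classes of regions.** Put $d=N-1$ and write points as $x=(t,u)\in\mathbb R^d\times\mathbb R$. Let $\lambda$ be Lebesgue measure and $d_1(G,G')=\lambda(G\triangle G')$. For $\gamma\ge1$ let $k$ be the largest integer below $\gamma$. The *Hölder constant* of a function is the Hölder constant of order $\gamma-k$ of its $k$th derivatives. The norm $\|\cdot\|_\gamma$ adds to it the suprema of the derivatives of orders $0,\dots,k$. Positive constants $c,C$ depend only on the class.

We call the following two classes *unrestricted*.

1. The class $\mathscr G_{\gamma,L}$ of Dudley (1974), $\gamma\ge1$, $L>0$. Let $g:S^{N-1}\to[0,1]^N$ have Hölder constant at most $L$ in a fixed finite smooth atlas with bounded derivatives. The corresponding set consists of the range of $g$ and all other points $x$ such that $g$ is not null-homotopic in $\mathbb R^N\setminus\{x\}$.
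2. The class $\mathscr G_{\rm conv}$ of closed convex subsets of $[0,1]^N$.

We call the following three classes *regular*.

3. The boundary fragments $\{(t,u)\in[0,1]^N:u\le g(t)\}$, where $1/4\le g\le3/4$ and $g$ has Hölder constant at most $L$. Here $\gamma\ge1$ and $L>0$.
4. The nonempty sets $\{F\ge0\}\subset[0,1]^N$, where $F:\mathbb R^N\to\mathbb R$ satisfies $\|F\|_\gamma\le L$ and $|F|+|\nabla F|\ge1/L$. Here $\gamma>1$, and $L$ is sufficiently large in terms of $N$ and $\gamma$.
5. The sets in $\mathscr G_{\rm conv}$ of volume at least $\lambda_0$, where $0<\lambda_0<1$. For this class put $\gamma=2$.

A *box* is an invertible affine image of $[0,1]^N$, with the induced coordinates $(t,u)$. A set *has edge* $g:[0,1]^d\to[0,1]$ in a box if it equals $\{u\le g(t)\}$ there.

LEMMA 2.1. (a) *In all five classes, $\partial G$ can be covered by $Cr^{-d}$ balls of radius $r$, for every $0<r\le1$.*

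(b) *An unrestricted class contains all parallelepipeds in $[0,1]^N$ of sufficiently small diameter.*

(c) *In a regular class $\lambda(G)\ge c$, and there are $\varepsilon$-nets for $d_1$ of log-cardinality at most $C\varepsilon^{-d/\gamma}$. There are also $\delta_0>0$ and a finite list of boxes such that each member $G_0$ can be assigned a sublist with the following property. Every member $G$ with $d_1(G,G_0)\le\delta_0$ agrees with $G_0$ outside these boxes. In each of them it has an edge $g$ with $\operatorname{Lip}(g)\le C$ and*

$$\sum_q\inf_P\operatorname{Lip}_q(g-P)\le Cm^{d+1-\gamma},\qquad m=1,2,\dots.\tag{2.1}$$

*Here $q$ runs over the grid cubes of side $1/m$, and $P$ over polynomials of degree less than $\gamma$.*

(d) *A regular class contains a set $G_*$ with an edge $g_*\in[1/4,3/4]$ in some box inside $[0,1]^N$, such that replacing $g_*$ by $g_*+\eta$ gives a member of the class whenever $\eta\in C_c^\infty((0,1)^d)$ and $\|\eta\|_\gamma\le c$.*

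PROOF. (b) Let $\phi$ be smooth, odd and nondecreasing, with $\phi=1$ on $[N^{-1/2},\infty)$. The map $g(x)=(\phi(x_i))_{i\le N}$ sends the sphere into the boundary of $[-1,1]^N$. It has degree one because $x\cdot g(x)>0$, so it represents that cube. Small affine images of $g$ have small Hölder constant. The convex case is clear.

(c) For class 3 take the unit cube as the only box. Classes 4 and 5 are compact for $d_1$, by the theorems of Arzelà–Ascoli and Blaschke. Their members are closures of nonempty open sets, which gives the volume bound.

Fix a member $G'$ and cover $\partial G'$ by the interiors of finitely many boxes, with bottom faces in the interior of $G'$ and top faces outside $G'$. In class 4 take small cubes centred on $\partial G'$ with last axis along the outer normal. Their size can be chosen so that every admissible $F$ representing $G'$ decreases along this axis at rate at least $1/(2L)$.

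By compactness, all members sufficiently close to $G'$ agree with it outside the boxes and have an edge in each. In class 4 these edges are bounded in $\|\cdot\|_\gamma$, by the implicit function theorem. In class 5 they are concave and bounded on a slightly larger base, hence uniformly Lipschitz. A finite cover of the class by such neighbourhoods, with halved radii, gives the list and $\delta_0$. The entropy bounds follow from Kolmogorov and Tikhomirov (1961) and, for class 5, from Bronshtein (1976).

For Hölder edges, (2.1) is Taylor's formula. For a concave edge, extend $g$ to a concave Lipschitz function on $\mathbb R^d$, put $h=1/m$, and let $P$ be an affine function supporting $g$ at the centre $z$ of $q$. The function $P-g$ is convex and nonnegative. The doubled cube lies in the convex hull of the points $z\pm dhe_i$, where $e_i$ are the coordinate vectors. Therefore

$$\operatorname{Lip}_q(g-P)\le Ch^{-1}\sum_{i\le d}\{2g(z)-g(z+dhe_i)-g(z-dhe_i)\}.$$

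The $i$th second difference telescopes to $O(h)$ along each row of cubes in direction $e_i$. This gives (2.1) with $\gamma=2$.

(a) Each boundary lies in a bounded number of uniformly Lipschitz images of a $d$-dimensional cube.

(d) In class 3 take $g_*=1/2$. In class 4 take a ball, and compose its defining function with $(t,u)\mapsto(t,u-\phi(u)\eta(t))$, where $\phi$ is now a cutoff equal to one near the edge. In class 5 take a smooth body inside the open cube with positive curvature and volume greater than $\lambda_0$. □

**3. Statistical models.** Write $a=a_n$ and $f_G=2\mathbf 1_G-1$. Our standing assumption is

$$a_n\to0,\qquad na_n^2\to\infty.\tag{3.1}$$

The two models are those of Mammen and Tsybakov (1995). Densities refer to the uniform probability on the sample space.

MODEL 1 (Edge estimation). The experiment $\mathscr E_1$ consists of $n$ independent pairs in $[0,1]^N\times\{-1,1\}$ with density $p_G(x,y)=1+2ayf_G(x)$. Thus the design is uniform and a label is correct with probability $1/2+a$.

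MODEL 2 (A region in clutter). The experiment $\mathscr E_2$ consists of $n$ independent points of $[0,1]^N$ with density $p_G=(1+2af_G)/c_G$, where $c_G=1+2a\int f_G$.

A *Gaussian shift experiment* observes $Z=\mu_G+W$. Here $W$ is standard white noise on a separable Hilbert space and $G\mapsto\mu_G$ is a Borel map into that space. Both may depend on $n$. The white noise counterparts $\mathscr W_1,\mathscr W_2$ of the two models are the shifts on $L_2([0,1]^N)$ with

$$\mu_{1,G}=2a\sqrt n\,f_G,\qquad \mu_{2,G}=2a\sqrt n\Big(f_G-\int f_G\Big).$$

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Le Cam distance $\Delta$ between $(P_G)$ and $(Q_G)$ is the maximum of $\inf_{\mathsf K}\sup_G\|\mathsf KP_G-Q_G\|$ and the same expression with $P,Q$ interchanged, where $\mathsf K$ runs over Markov kernels [Le Cam (1986)]. If a payoff is bounded in absolute value by $M$, any rule in one experiment can be matched in the other up to $2M\Delta$ in expected payoff.

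Our results are stated in terms of

$$\Psi_n=\begin{cases}a_n\,n^{(N-1)/(2N)},&\text{for an unrestricted class},\\[3pt] a_n^{1/N}(na_n^2)^{(N-1)/(2(\gamma+N-1))},&\text{for a regular class}.\end{cases}$$

For a regular class we also put

$$m=\big\lceil(na^2)^{1/(\gamma+d)}\big\rceil,\qquad h=1/m,\qquad\varepsilon=h^\gamma.$$

Then $na^2\varepsilon\asymp m^d$ and $\Psi_n^2\asymp m^da^{2/N}$.

**4. Upper bounds on the Le Cam distance.**

THEOREM 4.1. *Assume* (3.1). *For each of the five classes, for $i=1,2$ and for all large $n$,*

$$\Delta(\mathscr E_i,\mathscr W_i)\le C\min(1,\Psi_n).$$

REMARK 1. The experiments $\mathscr W_i$ depend on $n$ and $a_n$ only through $na_n^2$. When $\Psi_n\to0$, the same therefore holds, up to $o(1)$, for minimax risks under uniformly bounded losses in Models 1 and 2. This covers testing and confidence sets as well as estimation.

REMARK 2. The centring in $\mathscr W_2$ cannot in general be omitted. In $\mathscr G_{\rm conv}$, Model 2 does not distinguish a point from the whole cube. For regular classes see Proposition 4.3.

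We first construct kernels adapted to a given set $G_0$. Let $\mathscr Q_0,\mathscr Q_1,\dots$ be nested finite Borel partitions of $[0,1]^N$ that separate points, each cell having at most $2^N$ children. A cell is *mixed* for a set $D$ if it meets both $D$ and its complement. We say that $D$ *has size* $(A,v)$ if:

- $\lambda(D)\le Av$, and at most $A$ cells of $\mathscr Q_0$ meet $D$;
- for each $j\ge0$, at most $A2^{dj}$ cells of $\mathscr Q_j$ are mixed, and their total measure is at most $Av2^{-j}$.

LEMMA 4.2. *Fix a Borel set $G_0$ and the partitions, and let $a$ be sufficiently small. There are kernels in both directions between $\mathscr E_i$ and $\mathscr W_i$, not depending on $G$, such that whenever $D=G\triangle G_0$ has size $(A,v)$, their squared total variation errors at $G$ are at most*

$$Cna^2Av\,\{(nv)^{-1/N}+a^2\}.\tag{4.1}$$

PROOF. Divide the sample space into at most four blocks according to the values of $f_{G_0}$ and, in Model 1, of $y$. Order the blocks, and order each block lexicographically by the partitions. This order is induced by a Borel injection into $\mathbb R$. Compose the injection with its distribution function under $p_0=p_{G_0}$. Up to null sets, we obtain an isomorphism onto $[0,1]$ that takes $p_0$ to the uniform law and the part of any cell in any block to an interval.

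The transformed density is $1+\varphi$, where $\varphi=p_G/p_0-1$. The function $\varphi$ is a constant of order $O(a\lambda(D))$ plus a combination, with coefficients $O(a)$, of the indicators of the parts of $D$ in the blocks. Hence $\|\varphi\|_\infty\le Ca$ and $\|\varphi\|_2^2\le Ca^2Av$.

Let $D_j$ be the union of the cells of $\mathscr Q_j$ contained in $D$. Then $\lambda(D\setminus D_j)\le Av2^{-j}$. A maximal cell in $D_j$ either has level zero or is the child of a mixed cell, so $D_j$ is a union of at most $CA2^{dj}$ cells. Replacing $D$ by $D_j$ in the indicators thus gives a step function with at most $CA2^{dj}$ jumps. Each jump affects at most one Haar coefficient per level. The sum $e_k$ of the squared Haar coefficients of $\varphi$ at level $k$ therefore satisfies

$$e_k\le Ca^2A\,(v2^{-j}+2^{dj-k}).$$

If $2^kv\ge1$, choose $2^{Nj}\asymp2^kv$. Otherwise use $e_k\le\|\varphi\|_2^2$. In both cases $e_k\le Ca^2Av(2^kv)^{-1/N}$. Since $N\ge2$,

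$$\sum_{k\ge0}\min(2^k,n)\,2^{-k/N}\le Cn^{1-1/N}.$$

Lemma A.1 of the Appendix now gives kernels, with squared errors bounded by (4.1), to and from white noise with drift $\sqrt n\varphi$. By an isometry, this is white noise on the original sample space with drift $\sqrt n(p_G-p_0)/\sqrt{p_0}$.

In Model 1, $\sqrt n(p_G-1)=y\mu_{1,G}$. In Model 2, $\sqrt n(p_G-1)=\mu_{2,G}/c_G$. Moreover $p_0$ and $c_G$ are $1+O(a)$, and $|c_G-c_{G_0}|\le4a\lambda(D)$. So the drift differs from $y(\mu_{1,G}-\mu_{1,G_0})$, respectively $\mu_{2,G}-\mu_{2,G_0}$, by at most $Cna^4\lambda(D)$ in squared norm. This is absorbed in (4.1). It remains to add the known drift at $G_0$ and to note that $\mu\mapsto y\mu$ is an isometry. □

PROOF OF THEOREM 4.1. For an unrestricted class take $G_0=\varnothing$ and the dyadic cubes. By Lemma 2.1(a), every $G$ has size $(C,1)$, and (4.1) is at most $C(\Psi_n^2+na^4)$. If $\Psi_n\le1$, then $na^2\le n^{1/N}\le n^{d/N}$, so $na^4\le\Psi_n^2$. This proves the assertion.

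Now consider a regular class and fix a member $G_0$. In each of its boxes, with edge $g_0$, use the coordinates $(t,u-g_0(t))$. At level $j$ take the grid of mesh $h2^{-j}$ in the first $d$ coordinates and $\varepsilon2^{-j}$ in the last. Restrict the grid to the part of the box that lies in the unit cube and in no earlier box. Outside the boxes use dyadic cubes. Put $v=h^d\varepsilon\asymp(na^2)^{-1}$. We claim that, for every member $G$, the set $D=G\triangle G_0$ has size $(A,v)$ with

$$Av=C\{\varepsilon+d_1(G,G_0)\}.\tag{4.2}$$

Suppose that $d_1(G,G_0)\le\delta_0$. Then $D$ lies in the boxes, between the two edges. Equivalence of norms on polynomials of bounded degree, together with (2.1), gives

$$\sum_q\Big\{\sup_q|g-g_0|+h\operatorname{Lip}_q(g-g_0)\Big\}\le Cm^d\Big\{\int|g-g_0|+\varepsilon\Big\}.$$

Above a cube $q$, at most $C(1+\sup_q|g-g_0|/\varepsilon)$ cells of level zero meet $D$. At most $C2^{dj}(1+h\operatorname{Lip}_q(g-g_0)/\varepsilon)$ cells of level $j$ are mixed, each of measure at most $Cv2^{-Nj}$. Summation proves (4.2).

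Suppose instead that $d_1(G,G_0)>\delta_0$. It suffices to show that $A=C/v$ is admissible. There are at most $C/v$ cells of level zero. Cover $\partial G\cup\partial G_0$ by $Cm^d2^{dj}$ balls of radius $h2^{-j}$. Since $g_0$ is Lipschitz, each ball meets at most $Ch/\varepsilon$ cells of the level $j$ grid of a box. Thus at most $C2^{dj}/v$ of these cells are mixed, with total measure at most $C2^{-j}$. The dyadic cells satisfy the same bounds. The claim follows.

Consequently, the squared errors in Lemma 4.2 are at most

$$Cna^2\{\varepsilon+d_1(G,G_0)\}\,a^{2/N}.\tag{4.3}$$

It remains to estimate $G_0$. Let $\varrho^2(G,G')$ be $nH^2(p_G,p_{G'})$ in an i.i.d. model and $\|\mu_G-\mu_{G'}\|^2$ in a Gaussian shift. We use the following theorem of Birgé (1983, 2006). If a net has log-cardinality and squared covering radius both at most $R$, where $R\ge1$, then some estimator with values in the net has $E\varrho^2\le CR$.

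In all four experiments $\varrho^2\asymp na^2d_1$. This is immediate for $i=1$, as is the upper bound for $i=2$. For the lower bound, note that $\sqrt{p_G/p_{G'}}$ is constant on $G\setminus G'$ and differs from that constant by at least $ca$ on $G'$. Its variance under $p_{G'}$, which is at most $H^2$, is therefore at least $ca^2\lambda(G\setminus G')\lambda(G')$. Now use $\lambda(G')\ge c$ and symmetry. The same argument applies to the variance of $a(f_G-f_{G'})$. By Lemma 2.1(c), each experiment thus has an estimator $\hat G$, taking finitely many values in the class, with

$$\sup_GE_G\,d_1(\hat G,G)\le C\varepsilon.\tag{4.4}$$

Split the sample into two nearly equal parts. Compute $\hat G$ from the first, and apply the kernels with $G_0=\hat G$ to the second. By (4.3) and (4.4), this replaces the second part by white noise at a cost in $\Delta$ of at most $C(na^2\varepsilon a^{2/N})^{1/2}\le C\Psi_n$. Then compute $\hat G$ from the white noise and replace the first part in the same way. By sufficiency, the two independent white noise observations together are equivalent to $\mathscr W_i$. □

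PROPOSITION 4.3. *Under* (3.1), *$\Delta(\mathscr W_1,\mathscr W_2)\to0$ on every regular class.*

PROOF. The component of $Z$ orthogonal to the constants has the same law in both experiments. The remaining independent coordinate is $N(\int\mu_{1,G},1)$ in $\mathscr W_1$ and pure noise in $\mathscr W_2$. It is therefore enough to estimate $\int\mu_{1,G}$ in $\mathscr W_2$ with an error that tends to zero in probability, uniformly in $G$.

By randomisation, split the observation into two independent ones with $n/2$ in place of $n$. By (4.4), the first gives a set $G_0$ with $d_1(G,G_0)\le\sqrt\varepsilon$, with probability tending to one. On this event the Lipschitz edges differ by at most $C\varepsilon^{1/(2N)}$. Hence $G\triangle G_0$ lies in a set $B$, determined by $G_0$, with $\lambda(B)\to0$ uniformly.

The function $e=1-\mathbf 1_{B^c}/\lambda(B^c)$ has mean zero and equals one on $B$. Thus

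$$\int e\,(\mu_{2,G}-\mu_{2,G_0})=\int(\mu_{1,G}-\mu_{1,G_0}).$$

The second observation estimates the left side without bias and with variance $2\|e\|_2^2=2\lambda(B)/\lambda(B^c)\to0$. □

**5. Lower bounds on the Le Cam distance.** The order in Theorem 4.1 cannot be improved, even by changing the Gaussian experiment.

THEOREM 5.1. *Assume* (3.1). *For each of the five classes, for $i=1,2$ and for all large $n$,*

$$\inf_{\mathscr F}\Delta(\mathscr E_i,\mathscr F)\ge c\min(1,\Psi_n),\qquad \Delta(\mathscr E_1,\mathscr E_2)\ge c\min(1,\Psi_n),$$

*where the infimum is over all Gaussian shift experiments indexed by the class.*

Combining this with Theorem 4.1 and Proposition 4.3 gives the thresholds.

COROLLARY 5.2. *Under* (3.1), *$\mathscr E_i$ is asymptotically equivalent to some sequence of Gaussian shift experiments if and only if*

$$a_n=o\big(n^{-(N-1)/(2N)}\big)\quad\text{for an unrestricted class},$$

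$$a_n=o\big(n^{-N(N-1)/(2(\gamma+N^2-1))}\big)\quad\text{for a regular class}.$$

*In that case it is asymptotically equivalent to $\mathscr W_i$. On a regular class, the second condition is also necessary and sufficient for $\Delta(\mathscr E_1,\mathscr E_2)\to0$.*

REMARK 3. For unrestricted classes the proof uses only thin parallelepipeds. The obstruction is thus present in a finite-dimensional family, which explains why it does not depend on $\gamma$.

PROOF OF THEOREM 5.1. We use a small constant $\beta$, a large constant $K$ and a small constant $\kappa$, chosen in this order. The constants in $c$, $C$ and $O(\cdot)$ do not depend on them, while those in $\asymp$ may. Limits are taken as $n\to\infty$ with $\beta,K,\kappa$ fixed.

*Step 1. The sets.* Let $\theta=(\alpha,\omega)$ have the uniform law $\pi$ on $[-N,N]\times[-1,1]^d$. Let $U$ be an independent binomial variable with parameters $N$ and $1/2$. We shall ask for the parity of $U$. Its two conditional laws have matching low-order moments, a device familiar from Lepski, Nemirovski and Spokoiny (1999).

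We place $T$ copies of a cell $\Omega=[-2,2]^d\times[-u_0,u_0]$ in the unit cube, with disjoint interiors, by maps of constant Jacobian $v$. Here $u_0$ is large, depending on $N$. Put

$$\ell=nv,\qquad\delta=(\beta/\ell)^{1/N}.$$

The black part of a cell is the disjoint union of a base $B_\theta$ and a layer

$$D_{\theta,U}=\{(t,u):0<u-\alpha-\omega\cdot t\le U\delta\chi(t)\}.$$

The function $\chi$ takes values in $[0,1]$, vanishes outside $[-1,1]^d$ and equals one on $[-1/2,1/2]^d$. The cells receive independent parameters $(\theta_j,U_j)$. Outside the cells the picture agrees with a fixed set $G_*$.

For an unrestricted class take $T=1$, $G_*=\varnothing$, $\chi=\mathbf 1_{[-1,1]^d}$ and

$$B_\theta=\{(t,u):t\in[-1,1]^d,\ -\delta\le u-\alpha-\omega\cdot t\le0\}.$$

Place the cell by a homothety. Let $v$ be the largest number, not exceeding a small constant $v_0$, for which $a^2(nv)^{d/N}\le\kappa$. The sets belong to the class by Lemma 2.1(b).

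For a regular class take $\chi$ smooth. Choose $\eta_0,\dots,\eta_d\in C_c^\infty((-2,2)^d)$ with integral zero, equal to $1,t_1,\dots,t_d$ on $[-1,1]^d$. Put

$$B_\theta=\Big\{(t,u)\in\Omega:u\le\alpha\eta_0(t)+\sum_{i\le d}\omega_i\eta_i(t)\Big\},\qquad v=\frac{\kappa}{na^2},\qquad T=\min(m^d,\lfloor1/\delta\rfloor).$$

In the box of Lemma 2.1(d), choose $T$ grid cubes of side $h$, with centres $z_j$. Place the cells by

$$(t,u)\mapsto\big(z_j+ht/4,\ g_*(z_j+ht/4)+\varepsilon'u\big),$$

where $\varepsilon'\le C\kappa h^\gamma$ is determined by $v$. The perturbation of $g_*$ has norm at most $C\kappa$, so these sets also belong to the class.

Put $\rho=4a\sqrt{\ell\delta}$ and $r=\sqrt T\rho$. In both constructions,

$$\delta\to0,\qquad a^2\ell\,\lambda(B_\theta\cup D_{\theta,U})\le C\kappa,\qquad r^2\le16\kappa,\qquad r\asymp\min(1,\Psi_n).\tag{5.1}$$

From now on all experiments are restricted to these sets, which can only decrease $\Delta$.

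*Step 2. Poissonisation.* Replace the sample size by a Poisson variable of mean $n$. In either direction, discard surplus observations and simulate missing ones from $p_{G_*}$. The squared error is at most $C\sqrt n\,a^2d_1(G,G_*)$. This is $O(r^2/\sqrt n)$ in the first construction and $O(r^2/(\delta\sqrt n))$ in the second. It is $o(r^2)$ in both, because in the second $\delta\asymp a^{2/N}\ge a$.

In Model 2 we also replace $c_G$ by $c_{G_*}$ in the intensity. Since $|\lambda(G)-\lambda(G_*)|\le CTv\delta$ and $Tv\le1$, the squared error is at most $Cna^2(Tv\delta)^2=o(r^2)$.

Call the resulting experiments $\mathscr P_1,\mathscr P_2$. Their cells are independent, and the data outside the cells can be discarded. In a white cell, points with mark $y$ have constant intensity $\ell_y$. In $\mathscr P_1$ we have $\ell_y=\ell(1/2-ay)$. In $\mathscr P_2$ there is only the mark $1$, with $\ell_1=\ell(1-2a)/c_{G_*}$. On a black set the intensity is multiplied by $1+e_y$, where $e_y=4ay/(1-2ay)$.

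Let $\Pi_y$ be the point process with mark $y$ in a cell, and put

$$\sigma^2=\sum_y\ell_ye_y^2\sim16a^2\ell,\qquad \nu(f)=\sigma^{-1}\sum_ye_y\int f\,(d\Pi_y-\ell_y\,d\lambda).$$

Let $\Lambda(B)$ be the likelihood ratio of a black set $B$ against the white cell. Under the white law,

$$E\nu(f)^2=\|f\|_2^2,\qquad E\Lambda(B)^2=e^{\sigma^2\lambda(B)},\qquad E\Lambda(B)\nu(\mathbf 1_B)=\sigma\lambda(B).$$

Hence

$$E\{\Lambda(B)-1-\sigma\nu(\mathbf 1_B)\}^2=e^{\sigma^2\lambda(B)}-1-\sigma^2\lambda(B).\tag{5.2}$$

Define

$$\psi(z)=E_U\big[(-1)^U\mathbf 1\{0<z\le U\}\big],\qquad \psi_\theta(t,u)=\delta^{-1/2}\psi\Big(\frac{u-\alpha-\omega\cdot t}{\delta\chi(t)}\Big),$$

with $\psi_\theta=0$ where $\chi=0$. The ratio $\Lambda(B_\theta\cup D_{\theta,U})$ is the product of the independent factors $\Lambda(B_\theta)$ and $\Lambda(D_{\theta,U})$. The first is $1+O(\sqrt\kappa)$ in $L_2$. Applying (5.2) to the second and using $E_U(-1)^U=0$, we obtain for large $n$

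$$\big\|E_U\big[(-1)^U\Lambda(B_\theta\cup D_{\theta,U})\big]-\rho\,\nu(\psi_\theta)\big\|_2\le C\rho\sqrt\kappa.\tag{5.3}$$

Also $E\nu(\psi_\theta)^4\le C(1+1/(\ell\delta))\le C$, since $\ell\delta=\beta\delta^{-d}\to\infty$.

*Step 3. Back-projection.* We need the ridgelet-type inequality [cf. Candès (1999)]

$$\int\langle f,\psi_\theta\rangle^2\,d\pi(\theta)\le C_1\delta^N\|f\|_2^2.\tag{5.4}$$

The Fourier transform of $\psi$ satisfies $|\hat\psi(\xi)|^2=\xi^{-2}\sin^{2N}(\xi/2)\le|\xi|^d$. Let $\tilde f$ be the Fourier transform of $f$ in $u$, and let $\theta$ range over all of $\mathbb R^N$. The Fourier transform of $\langle f,\psi_\theta\rangle$ in $\alpha$ is

$$\delta^{1/2}\int\tilde f(t,\xi)\,\chi(t)\,\hat\psi(-\delta\chi(t)\xi)\,e^{i\xi\omega\cdot t}\,dt.$$

By Plancherel's formula in $\omega$, its squared norm is at most $(2\pi)^d\delta^N\int|\tilde f(t,\xi)|^2dt$. Integration in $\xi$ proves (5.4).

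Let $Q=[-1/4,1/4]^N$ and $\Gamma(x,x')=\int\psi_\theta(x)\psi_\theta(x')\,d\pi(\theta)$. For $x=(t,u)\in Q$ and $x'=(t',u')$ with $\chi(t')>0$, integration in $\alpha$ gives

$$\Gamma(x,x')=\frac1{2N}E_\omega\int\psi(z)\,\psi\Big(\frac{z+z'}{\chi(t')}\Big)dz,\qquad z'=\frac{u'-u-\omega\cdot(t'-t)}\delta.$$

In particular $\Gamma(x,x)=k_0:=\|\psi\|_2^2/(2N)>0$.

The inner integral is continuous in $(\chi,z')$, vanishes for $|z'|>N$, and is at most $\sqrt\chi\,\|\psi\|_2^2$ in absolute value. It cannot equal $-\|\psi\|_2^2$, because no translate of the compactly supported function $\psi$ equals $-\psi$. Hence there is $c_0\in(0,1)$ such that, for $x\in Q$,

$$\Gamma(x,\cdot)\ge-(1-c_0)k_0,\qquad \Gamma(x,x')\ge(1-c_0/4)k_0\ \text{ if }|x-x'|\le c\delta.\tag{5.5}$$

The dual form of (5.4) gives $\|\Gamma(x,\cdot)\|_2^2\le C_1k_0\delta^N$.

*Step 4. Linearisation.* Let $\mathscr P$ be $\mathscr P_1$ or $\mathscr P_2$. Let the competitor $\mathscr F$ be a Gaussian shift or, when $\mathscr P=\mathscr P_1$, the experiment $\mathscr P_2$. By Step 2 it suffices to bound $\Delta(\mathscr P,\mathscr F)/r$ away from zero. We may assume $\Delta(\mathscr P,\mathscr F)\le r$.

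Write $\boldsymbol\theta,\mathbf U$ for the parameter vectors and $s_j=(-1)^{U_j}$. Denote the laws in either experiment by $P_{\boldsymbol\theta,\mathbf U}$. We show that

$$\big\|dP_{\boldsymbol\theta,\mathbf U}/dP_{\boldsymbol\theta,0}-1\big\|_{L_2(P_{\boldsymbol\theta,0})}\le Cr.\tag{5.6}$$

We also construct reference laws $R_j$, depending only on $(\theta_i)_{i\ne j}$, and scores $S_j$, depending on $\boldsymbol\theta$ and the data, with the following property. Let $E$ refer to the joint law of the parameters and data. Let $\bar E$ average over a uniform index $j$, over $\boldsymbol\theta$, and over data drawn from $R_j$. Then, for all functions $W_j,V_j$ of $\boldsymbol\theta$ and the data with $|W_j|\le M$ and $|V_j|\le1$,

$$\begin{aligned}E\Big[T^{-1/2}\sum_js_jW_j\Big]&=r\,\bar E[W_jS_j]+O(Mr\sqrt\kappa),\\ E\Big[T^{-1}\sum_jV_j\Big]&=\bar EV_j+O(\sqrt\kappa).\end{aligned}\tag{5.7}$$

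In a Poisson experiment, (5.6) follows from the formula for $E\Lambda^2$. Under $R_j$, let cell $j$ be white and let the other cells have their laws given $\theta_i$, averaged over $U_i$. Take $S_j=\nu_j(\psi_{\theta_j})$, where $\nu_j$ is $\nu$ in cell $j$. Then (5.7) follows from (5.1) and (5.3).

Now let $\mathscr F$ be Gaussian, with means $\mu_{\boldsymbol\theta,\mathbf U}$. Let $\boldsymbol\theta^j$ be $\boldsymbol\theta$ with $\theta_j$ replaced by zero. Total variation distances between pairs of laws in $\mathscr F$ exceed those in $\mathscr P$ by at most $2r$. For small $\kappa$ it follows that

$$\|\mu_{\boldsymbol\theta,\mathbf U}-\mu_{\boldsymbol\theta,0}\|\le Cr,\qquad\|\mu_{\boldsymbol\theta,0}-\mu_{\boldsymbol\theta^j,0}\|\le C\sqrt\kappa.\tag{5.8}$$

This gives (5.6). Put $\zeta_j=\rho^{-1}E_{\mathbf U}[s_j\mu_{\boldsymbol\theta,\mathbf U}]$. The $s_j$ are independent symmetric signs, so Bessel's inequality yields

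$$T^{-1}\sum_j\|\zeta_j\|^2\le C_2.\tag{5.9}$$

Take $R_j=P_{\boldsymbol\theta^j,0}$ and $S_j=\langle Z-\mu_{\boldsymbol\theta^j,0},\zeta_j\rangle$. The likelihood ratio in (5.6) equals

$$1+\langle Z-\mu_{\boldsymbol\theta,0},\ \mu_{\boldsymbol\theta,\mathbf U}-\mu_{\boldsymbol\theta,0}\rangle+O(r^2)$$

in $L_2$. Up to $O(Mr^2)$, the first expectation in (5.7) is therefore $r$ times the average over $j$ and $\boldsymbol\theta$ of $E_{\boldsymbol\theta,0}[W_j\langle Z-\mu_{\boldsymbol\theta,0},\zeta_j\rangle]$. By (5.8) and the Cauchy–Schwarz inequality, changing the centring and the law to those at $\boldsymbol\theta^j$ costs at most $CM\sqrt\kappa\|\zeta_j\|$. With (5.9), this proves the first line of (5.7). The second follows from (5.8).

*Step 5. The decision problem.* Put $y_0=-1$ if $\mathscr P=\mathscr P_1$, and $y_0=1$ if $\mathscr P=\mathscr P_2$. In a Poisson experiment define, for $x\in Q$,

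$$b_j(x)=y_0\delta^{-N/2}\int\psi_{\theta_j}(x)S_j\,d\pi(\theta_j)=y_0\delta^{-N/2}\nu_j(\Gamma(x,\cdot)).\tag{5.10}$$

This is a statistic. Under $R_j$ it has mean zero and variance at most $C_1k_0$.

If $\mathscr F$ is Gaussian, put $J_j=\mathbf 1\{\|\zeta_j\|\le K\}$. By (5.9), $\bar E(1-J_j)\le C_2K^{-2}$. In $\mathscr F$ define $b_j$ by the integral in (5.10), with $J_jS_j$ in place of $S_j$. Under $R_j$ it is a centred Gaussian field. The dual form of (5.4) gives

$$\int_Q\operatorname{Var}b_j(x)\,dx\le C_1\int\|\zeta_j\|^2\,d\pi(\theta_j).$$

Let $Q_j$ be the part of $Q$ where this variance is at most $2C_1C_2/\lambda(Q)$. The set $Q_j$ depends only on $(\theta_i)_{i\ne j}$, and Markov's inequality gives $\bar E\lambda(Q_j)\ge\lambda(Q)/2$. If $\mathscr F=\mathscr P_2$, simply put $J_j=1$ and $Q_j=Q$.

Let $\tau=(1-c_0/2)k_0\beta^{-1/2}$, which exceeds one for small $\beta$. Write $[z]_M$ for $z$ clipped to $[-M,M]$. A decision is a list of Borel sets $A_1,\dots,A_T\subset Q$. Put

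$$A_j'=A_j\cap Q_j,\qquad w_j=y_0\tau\delta^{-N/2}\int_{A_j'}\psi_{\theta_j}(x)\,dx,\qquad X=T^{-1/2}\sum_js_jJ_j[w_j]_{K^4}.$$

The payoff is

$$[X]_{K^9}-r\tau^2\,T^{-1}\sum_j\lambda(A_j').\tag{5.11}$$

It is a function of the decision and the parameter, bounded in absolute value by $K^9+4\tau^2$. We claim that, in either experiment, every rule has expected payoff

$$r\Big\{\tau\,\bar E\int_{A_j'}(b_j(x)-\tau)\,dx+O\big(\tau^2K^{-1/2}+(K^4+\tau^2)\sqrt\kappa\big)\Big\}.\tag{5.12}$$

For a randomised rule, condition on the randomisation.

If the data are drawn from $P_{\boldsymbol\theta,0}$, the signs are independent of the data. Then $X$ is symmetric with $EX^4\le3K^{16}$, so $X-[X]_{K^9}$ has mean zero and $L_2$ norm $O(1/K)$. By (5.6), removing the outer clipping changes the true expectation by $O(r/K)$.

Next apply (5.7). Under $\bar E$, the parameter $\theta_j$ is independent of $A_j'$, so (5.4) gives $\bar Ew_j^2\le C_1\tau^2$. By Hölder's inequality, removing the inner clipping changes $\bar E[J_j[w_j]_{K^4}S_j]$ by at most

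$$\|w_j\|_2\ \bar P(|w_j|>K^4)^{1/4}\ \|J_jS_j\|_4\le C\tau^{3/2}/K.$$

In a Poisson experiment we also remove $J_j$, at a cost of at most $\|w_j\|_2\|S_j\|_4\,\bar P(J_j=0)^{1/4}\le C\tau K^{-1/2}$. Integration over $\theta_j$ now gives (5.12).

*Step 6. Comparison of the payoffs.* A point at $x'$ with mark $y$ contributes

$$(1+o(1))\,y_0y\,\beta^{-1/2}\,\Gamma(x,x')\tag{5.13}$$

to the statistic (5.10). Consider $\mathscr P$ under $R_j$. With probability at least $c\beta$, the ball around $x$ in (5.5) contains exactly one point, and its mark is $y_0$. The compensator over this ball is $O(\sqrt\beta)$. The contribution from outside the ball is independent and centred. On this event the conditional mean of $b_j(x)$ is thus at least

$$(1-c_0/4-o(1))k_0\beta^{-1/2}-C\sqrt\beta.$$

By Jensen's inequality, $\tau E_{R_j}(b_j(x)-\tau)_+\ge c_1$ for small $\beta$ and large $n$, where $c_1>0$ does not depend on $\beta$. For the rule $A_j=\{x\in Q:b_j(x)>\tau\}$, the main term in the braces of (5.12) is therefore at least $c_2=c_1\lambda(Q)/2$.

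Now consider $\mathscr F$, and put $\tau'=(1-3c_0/4)k_0\beta^{-1/2}$. For $x\in Q_j$, the variable $b_j(x)$ is centred under $R_j$ and has variance at most $C$. It is either Gaussian or a compensated Poisson sum. In the second case $y_0y=-1$, so its jumps are at most $\tau'$ by (5.5) and (5.13). In both cases, for $z>0$,

$$\log E_{R_j}e^{zb_j(x)}\le C\,(e^{z\tau'}-1-z\tau')/\tau'^2.$$

Take $z=2\log\tau'/\tau'$ and use $b_+\le e^{zb}/z$. This gives

$$\tau E_{R_j}(b_j(x)-\tau)_+\le C\,(\tau')^{2-2\tau/\tau'}.$$

The ratio $\tau/\tau'$ is a constant greater than one, so the right side tends to zero with $\beta$. Fix $\beta$ so that the main term in (5.12) is at most $c_2/4$ for every rule in $\mathscr F$. Then fix $K$ and $\kappa$ so that the remainder in the braces is at most $c_2/8$.

One rule in $\mathscr P$ now exceeds every rule in $\mathscr F$ in expected payoff by at least $c_2r/2$. Hence

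$$\Delta(\mathscr P,\mathscr F)\ge\frac{c_2\,r}{4(K^9+4\tau^2)}.$$

None of the choices of constants depends on $\mathscr F$. Step 2 and (5.1) complete the proof. □

## APPENDIX

Let $1+\varphi$ be a probability density on $[0,1]$ with $\|\varphi\|_\infty\le1/2$. For a dyadic interval $I$, let $\varphi_I$ be the orthonormal Haar coefficient of $\varphi$ and $\bar\varphi_I$ its average over $I$. Put $e_k=\sum_{|I|=2^{-k}}\varphi_I^2$. The following lemma is a variant of the main construction of Brown, Carter, Low and Zhang (2004).

LEMMA A.1. *There are kernels in both directions between $n$ independent observations from $1+\varphi$ and white noise with drift $\sqrt n\varphi$, depending only on $n$, whose squared total variation errors are at most*

$$C\Big\{n\|\varphi\|_\infty^2\|\varphi\|_2^2+\sum_{k\ge0}\min(2^k,n)\,e_k\Big\}.$$

PROOF. We use Theorem 5 of that paper and its corollary in the following form. Let $B$ be binomial with parameters $M\ge0$ and $(1+s)/2$, where $|s|\le1/2$. Let $V$ be independent and uniform on $[-1/2,1/2]$. Let $F_M$ be the distribution function of $B+V$ when $s=0$, and let $\Phi$ be the standard normal distribution function. Then, with a universal constant and for every real $b$,

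$$H^2\big(\mathcal L(\Phi^{-1}(F_M(B+V))),N(b,1)\big)\le C\{s^2+Ms^4+(\sqrt M s-b)^2\}.\tag{A.1}$$

Choose $J$ with $n\le2^J<2n$. Replacing $\varphi$ by its averages over intervals of length $2^{-J}$ changes either law by at most $Cn\sum_{k\ge J}e_k$ in squared Hellinger distance. We may thus assume that $\varphi$ is such a step function.

Visit the intervals with $|I|>2^{-J}$ from coarse to fine, and let $M_I$ be the number of observations in $I$. Given the past, the count in the left half of $I$ is binomial with parameters $M_I$ and $(1+s_I)/2$, where

$$s_I=|I|^{-1/2}\varphi_I/(1+\bar\varphi_I).$$

Let $Z_I^*$ be its randomised quantile transform as in (A.1). Let $h_I$ be the squared Hellinger distance between the conditional law of $Z_I^*$ and $N(\sqrt n\varphi_I,1)$. We have $EM_I=n|I|(1+\bar\varphi_I)$, $E(\sqrt{M_I}-\sqrt{EM_I})^2\le1$ and $|s_I|\le\|\varphi\|_\infty$. So (A.1) gives

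$$Eh_I\le C\big(|I|^{-1}+n\|\varphi\|_\infty^2\big)\varphi_I^2.\tag{A.2}$$

Put $S=\sum_IEh_I$. Let $\xi_I+1$ be the square root of the ratio of the normal density to the conditional density, evaluated at $Z_I^*$. Given the past, $\xi_I$ has mean $-h_I/2$ and second moment at most $h_I$. Hence $E|\sum\xi_I|\le\sqrt S+S/2$, and the probability that some $\xi_I<-1/2$ is at most $4S$.

Outside that event, the joint likelihood ratio $\Lambda=\prod(1+\xi_I)^2$ satisfies $\log\Lambda\ge2\sum(\xi_I-\xi_I^2)$. The total variation distance between the law of $(Z_I^*)$ and the product of the normal laws is therefore

$$E(1-\Lambda)_+\le\min(1,\,2\sqrt S+7S)\le9\sqrt S.$$

For the forward kernel, complete $(Z_I^*)$ with independent standard normal coefficients. For the reverse kernel, invert the quantile transforms recursively to obtain the counts, place the points uniformly in the finest intervals, and permute them at random. Applied to $(Z_I^*)$, this reproduces the law of the sample exactly, so its error on white noise is also at most $9\sqrt S$. Summing (A.2) proves the lemma. □
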